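# The Size of Decoders for ReLU-Layers, Rational Rank and Exact Reconstruction on the Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

An injective ReLU-layer can be inverted by a finite list of affine maps. We ask how long this list has to be, and how wide a ReLU network has to be to replace it. Consider a generic layer on $\mathbb R^n$ whose unit-norm weight vectors have a bounded upper frame bound, and which is injective at zero bias. With bias $-t$ on the ball of radius $r$, the least width $w$ of an exact decoder of fixed depth at least three satisfies
$$\log w\asymp\min\{n,r^2/t^2\}+\log n.$$
Redundancy can lower this cost. Among generic layers with zero bias and $3n\le m\le n^2$ neurons, the optimum is $\log w\asymp n^2/m+\log n$. The lower bounds allow arbitrary real weights. They follow from an inequality for rational vector spaces of linear dependencies of a generic frame.

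## 1. Introduction

A ReLU-layer $x\mapsto\operatorname{ReLU}(Cx-\alpha)$ erases an input-dependent set of coefficients. If enough of them survive, the layer is injective. Bruna et al. [4] and Puthawala et al. [16] characterized when this happens on $\mathbb R^n$. For Gaussian weights, constant redundancy is enough [15, 16], and the threshold was recently determined by Xie [18].

Haider, Ehler and Balazs [10] studied the layer on a ball, where the bias competes with the radius. They reconstruct the input with one affine left-inverse for each facet of the convex hull of the weight vectors; see [11] for further formulas. The list of facets can be very long. One may hope that other left-inverses give a short list, or that a small ReLU network can take its place. Lei et al. [14] invert a layer efficiently by solving a new linear program for each output, but this does not produce such a network. We therefore ask:

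*How large must a fixed piecewise affine decoder of an injective ReLU-layer be?*

We determine the order of the logarithm of its size in two regimes. For a random layer of large constant redundancy and bias $-t$, decoders of bounded depth and polynomial width exist precisely when $t/r\gtrsim1/\sqrt{\log n}$. At zero bias, they exist for a set of layers of positive measure precisely when the number of neurons is $\gtrsim n^2/\log n$. We know of no earlier lower bounds of this kind for decoders.

Our measure of complexity is a dimension over $\mathbb Q$. This idea goes back to Shoup and Smolensky [17] for linear circuits. Krishnan and Mossel [13] used it for ReLU networks, with a target function designed to have rationally independent values. A decoder is prescribed only on an $n$-dimensional subset of $\mathbb R^m$, so its slopes are far from unique. The main work is to show that every choice of them has large rational dimension.

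Section 2 fixes the terminology. The lower bounds are in Section 3 and the matching constructions in Section 4. The longer proofs are collected in Appendix A.

## 2. Mathematical Context

### 2.1. Frames and ReLU-layers

We use the notation of [10]. Let $\mathbb S$ be the unit sphere of $\mathbb R^n$ and $\mathbb B_r$ the closed ball of radius $r>0$. Let $X=(x_i)_{i\in I}\subseteq\mathbb S$ with $|I|=m\ge n\ge2$, and let $C$ be the matrix with rows $x_i^\top$.

A sub-collection $X_J=(x_i)_{i\in J}$ is a *frame* if it spans $\mathbb R^n$. Its frame operator is $S_J=\sum_{i\in J}x_ix_i^\top$. A number $B$ with $S_I\preceq B\,\mathrm{Id}$ is an *upper frame bound* of $X$. Taking traces gives $m\le Bn$, and in particular $B\geq1$.

The ReLU-layer with bias $\alpha\in\mathbb R^m$ is
$$C_\alpha x=\big(\operatorname{ReLU}(\langle x,x_i\rangle-\alpha_i)\big)_{i\in I}.$$
The collection $X$ is *$\alpha$-rectifying* if, for each $x\in\mathbb B_r$, the vectors with $\langle x,x_i\rangle\ge\alpha_i$ form a frame. This is equivalent to the injectivity of $C_\alpha$ on $\mathbb B_r$ [10, 11].

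### 2.2. Decoders and their Rational Rank

**Definition 2.1.** A *decoder* for $C_\alpha$ on $\mathbb B_r$ is a map $\Phi:\mathbb R^m\to\mathbb R^n$ with two properties:

1. $\Phi(C_\alpha x)=x$ for all $x\in\mathbb B_r$.
2. At every point, $\Phi$ agrees with a member of a finite list of affine maps $z\mapsto D_jz+b_j$.

Its *rational rank* $R(\Phi)$ is the least value of $\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\{D_j\}$ over such lists.

Continuity is not required, and the rule that selects the affine map is arbitrary. A list of $N$ local left-inverses gives $R(\Phi)\le N$.

A ReLU network of depth $L$ and width $w$ has $L$ hidden layers of at most $w$ neurons each, followed by an affine output map. Its linear parts have the form $W_{L+1}\Lambda_LW_L\cdots\Lambda_1W_1$, where the $W_l$ are fixed and the $\Lambda_l$ are diagonal $0/1$ matrices. Expanding the $\Lambda_l$ into diagonal matrix units gives, as in [13],
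$$R(\Phi)\le w^L.\tag{1}$$

We write $w_L(X,\alpha,r)$ for the least width of a network of depth $L\ge1$ that is a decoder, with value $\infty$ if there is none. We have $w_L\ge n$, since a piecewise affine map cannot send $\mathbb B_r$ injectively into a space of lower dimension.

### 2.3. Generic Frames

A finite collection of vectors is *generic* if, after multiplying each vector by a suitable positive number, all coordinates are algebraically independent over $\mathbb Q$. Almost every $X\in\mathbb S^m$ is generic. Any $n$ members of a generic collection form a basis.

Some assumption of this kind is necessary. For $X=(Y,-Y)$ with $Y$ a frame and $\alpha\equiv0$, the identity $s=\operatorname{ReLU}(s)-\operatorname{ReLU}(-s)$ gives a linear decoder.

## 3. Rational Rank of Decoders on $\mathbb B_r$

**Theorem 3.1 (Lower bound for decoders).** *There is an absolute constant $c>0$ such that the following holds for every generic $X\subseteq\mathbb S$ and every decoder $\Phi$ for $C_\alpha$ on $\mathbb B_r$.*

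*(i) If $\alpha\equiv0$, then $mR(\Phi)\ge\exp(cn^2/m)$.*

*(ii) If $X$ has upper frame bound $B$ and $\alpha_i\ge-t$ for all $i$, where $t>0$, then*
$$mR(\Phi)\ge\exp\Big(c\,\frac nm\min\Big\{\frac nB,\frac{r^2}{t^2}\Big\}\Big).$$

**From left-inverses to dependencies.** A *dependency* of $(x_i)$ is a real vector $\xi$ with $\sum_i\xi_ix_i=0$. Add one auxiliary vector to $X$. Each local left-inverse then expresses it in terms of the active frame elements, which gives a dependency vanishing on all inactive neurons. These dependencies span a rational vector space of dimension at most $mR(\Phi)$.

The next theorem shows that such a space shrinks quickly when coordinates are forced to vanish. We write $\pi_i(\xi)=\xi_i$.

**Theorem 3.2 (Dependencies of a generic frame).** *Let $\mathcal N$ be a $\mathbb Q$-vector space of dependencies of a generic collection in $\mathbb R^n$, of finite dimension $\rho\ge1$. Then*
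$$\sum_i\dim_{\mathbb Q}\pi_i(\mathcal N)\ge\Big(\frac n{600}-\log\rho\Big)\rho.$$

For $\rho=1$, the left side counts the nonzero entries of a dependency, and there are at least $n+1$ of them. The theorem retains this bound, up to a constant factor, for spaces of exponentially large dimension. Inequalities of this form define subspace designs in coding theory; see [3].

**From dependencies to tensors.** Genericity reduces Theorem 3.2 to a statement about real subspaces.

**Theorem 3.3 (Independence after tensoring).** *Let $(A_i)$ be a finite family of subspaces of $\mathbb R^\rho$, and let $d\ge1$ satisfy*
$$\sum_i\dim(A_i\cap V)\le d\dim V\qquad\text{for every subspace }V\subseteq\mathbb R^\rho.\tag{2}$$
*If $n\ge600(d+\log\rho)$, then there are $y_i\in\mathbb R^n$ for which the map*
$$T_Y:\bigoplus_iA_i\to\mathbb R^\rho\otimes\mathbb R^n,\qquad(a_i)\mapsto\sum_ia_i\otimes y_i$$
*is injective.*

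If the $A_i$ are lines, the Rado–Horn theorem [12] partitions them into $\lceil d\rceil$ independent families, and standard basis vectors $y_i$ suffice. This argument fails for larger subspaces. For example, index the coordinates by the edges of a complete graph, and let $A_i$ be spanned by the edges at vertex $i$. Then (2) holds with $d=2$, but any two of the subspaces share a line.

Our proof first changes the inner product, as in the work of Forster [6] and Bennett et al. [2]. It then compares Gaussian moments, using a technique modeled on that of Haagerup and Thorbjørnsen [9]. Related random tensor products over finite fields appear in [19].

## 4. Atlases and Decoder Constructions

In this section $\alpha\equiv-t$ with $t\ge0$. We call index sets $J_1,\dots,J_N\subseteq I$ an *atlas* if every $X_{J_j}$ is a frame and every $x\in\mathbb B_r\setminus\{0\}$ admits a $j$ with
$$\langle x,x_i\rangle>-t\qquad\text{for all }i\in J_j.$$
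The sets $J_j$ play the role of the facets in [10], and we use the same canonical left-inverses,
$$u_j(z)=\sum_{i\in J_j}(z_i-t)\,S_{J_j}^{-1}x_i.\tag{3}$$

**Theorem 4.1 (Gluing local left-inverses).** *If there is an atlas with $N$ members, then $w_L(X,\alpha,r)\le3mN$ for every $L\ge3$.*

It remains to find small atlases.

### 4.1. Decoder Size in Terms of Bias and Radius

**Theorem 4.2.** *Let $X\subseteq\mathbb S$ be generic and $0$-rectifying, with upper frame bound $B$. Let $\alpha\equiv-t$ and $L\ge3$. Then*
$$\log w_L(X,\alpha,r)\asymp\min\Big\{n,\frac{r^2}{t^2}\Big\}+\log n,$$
*with constants depending only on $B$ and $L$. For $t=0$, the minimum is read as $n$.*

**Example (Random layers).** Let the $x_i$ be independent and uniform on $\mathbb S$, with $m=qn$ for a fixed integer $q\ge8$. With probability tending to one, the layer with zero bias is injective [15, Theorem 1.8]. Also, $B=2(1+\sqrt q)^2$ is an upper frame bound with probability tending to one, by (9) below and the concentration of Gaussian norms.

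Hence Theorem 4.2 applies to all $t$ and $r$ at once. The layer is injective for every $t\ge0$. Decoders of fixed depth $L\ge3$ and polynomial width exist exactly when $r^2/t^2=O(\log n)$. For $t\le r/\sqrt n$, every decoder has $e^{\Omega(n)}$ affine pieces, and by (1) a network of polynomial width needs depth $\Omega(n/\log n)$.

### 4.2. Decoder Size in Terms of Redundancy

**Theorem 4.3.** *Let $3n\le m\le n^2$, $\alpha\equiv0$ and $L\ge3$. There are absolute constants $c_1,c_2>0$ with the following properties.*

*(i) Every generic $X\in\mathbb S^m$ satisfies*
$$\log w_L(X,0,r)\ge\frac{c_1}L\Big(\frac{n^2}m+\log n\Big).$$

*(ii) Every $X$ in some nonempty open subset of $\mathbb S^m$ satisfies*
$$\log w_L(X,0,r)\le c_2\Big(\frac{n^2}m+\log n\Big).$$

Thus $3n$ neurons make an open set of layers injective. Order $n^2/\log n$ neurons are necessary and sufficient for an open set of layers to have decoders of bounded depth and polynomial width.

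The proofs of Theorems 4.2 and 4.3 give the same estimates for $\log(mN_{\min})$, with no dependence on $L$. Here $N_{\min}$ is the least number of affine maps in any decoder.

### 4.3. Remarks on the Scope of the Bounds

**Rational weights.** Fix $n,m,L,w$ with $mw^L<\exp(cn^2/m)$. The set of $X$ with $w_L(X,0,r)\le w$ is semialgebraic by the Tarski–Seidenberg theorem. It has measure zero by Theorem 3.1, so it is nowhere dense. The obstruction therefore holds on an open dense set of layers, which includes layers with rational weights.

**Exactness.** Approximate reconstruction can be much cheaper. Let $X$ be $0$-rectifying, and let $A_0>0$ be the least eigenvalue among its active frame operators. For $z=C_0x$, consider the iteration
$$y\mapsto y+B^{-1}C^\top(z-C_0y),$$
a nonlinear frame algorithm of the type studied in [1]. Each step multiplies the error by $\mathrm{Id}-B^{-1}\bar S$, where $\bar S$ averages the active frame operators along $[y,x]$. So networks of width $O(m)$ and depth $L$ reach error $r(1-A_0/B)^L$.

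**What remains open.** We have not determined the optimal dependence on $L$ or $B$. In particular, the bounds do not exclude exact decoders whose width and depth are both polynomial. They also concern a different task from deciding injectivity, whose complexity is studied in [7].

## 5. Conclusion

For generic layers, the long lists of left-inverses that arise in local reconstruction cannot be avoided by choosing other duals or by using a network of bounded depth. At bounded upper frame bound, the exponent of the cost is $\min\{n,r^2/t^2\}$. At zero bias, the best exponent that redundancy can achieve is $n^2/m$. In both cases, canonical duals of suitable sub-frames, glued by three hidden layers, attain the optimal order.

## A. Proofs

### A.1. Theorem 3.1

We use Theorem 3.2. Put $\gamma=1/2400$, $c=\gamma^2/40$ and $R=R(\Phi)\geq1$. Both claimed lower bounds are at most $e^{cn}$, and $mR\ge2$. We may therefore assume
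$$\gamma n\ge1\qquad\text{and}\qquad\log(mR)\le\gamma n.$$

**The space of dependencies.** Fix a list $(D_j,b_j)$ attaining $R$. Choose $x_0$ such that $(x_i)_{i\in I\cup\{0\}}$ is generic. For $\sigma\subseteq I$, let $\Lambda_\sigma$ be the coordinate projection onto $\sigma$. For each pair $(j,\sigma)$ with
$$D_j\Lambda_\sigma C=\mathrm{Id},\tag{4}$$
define $\xi$ by
$$\xi_0=-1,\qquad\xi_i=\mathbf 1_{i\in\sigma}\,\langle x_0,D_je_i\rangle\quad(i\in I).$$
Multiplying (4) on the left by $x_0^\top$ shows that $\xi$ is a dependency. Let $\mathcal N$ be the rational span of these vectors. Dimensions of its subspaces and their images are taken over $\mathbb Q$.

We have $\pi_0(\mathcal N)\subseteq\mathbb Q$, and $\dim\pi_i(\mathcal N)\le R$ for $i\in I$. The coordinate $\xi_0$ of a dependency is determined by the others, so
$$\dim\mathcal N\le mR.$$

Say that $F\subseteq I$ can be *switched off* if some $y$ with $\|y\|<r$ satisfies $\langle y,x_i\rangle<\alpha_i$ for all $i\in F$. We claim that $\mathcal N$ then contains a nonzero vector vanishing on $F$.

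Move $y$ slightly so that it lies on none of the hyperplanes $\langle\cdot,x_i\rangle=\alpha_i$. On a neighborhood of $y$ in $\mathbb B_r$, we then have $C_\alpha x=\Lambda_\sigma(Cx-\alpha)$ for a fixed $\sigma$ disjoint from $F$. This neighborhood is covered by the finitely many affine subspaces
$$\{x:D_j\Lambda_\sigma(Cx-\alpha)+b_j=x\}.$$
One of them must be $\mathbb R^n$. This gives (4) and proves the claim.

**Heavy indices.** Let $\mathcal M\subseteq\mathcal N$ be a nonzero subspace. Theorem 3.2 gives
$$\sum_{i\in I}\dim\pi_i(\mathcal M)\ge(4\gamma n-\gamma n)\dim\mathcal M-1\ge2\gamma n\dim\mathcal M.$$
Call $i\in I$ *heavy* for $\mathcal M$ if $\dim\pi_i(\mathcal M)\ge(\gamma n/m)\dim\mathcal M$. The other indices together contribute at most $\gamma n\dim\mathcal M$, and each heavy index contributes at most $\dim\mathcal M$. So at least $\gamma n$ indices are heavy.

Start from $\mathcal N_0=\mathcal N$. We will choose $i_{j+1}$ heavy for $\mathcal N_j$ and put $\mathcal N_{j+1}=\mathcal N_j\cap\ker\pi_{i_{j+1}}$. The chosen indices are necessarily distinct. As long as $\{i_1,\dots,i_j\}$ can be switched off, the claim gives $\mathcal N_j\neq0$. After $k$ such steps,
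$$1\le\dim\mathcal N_k\le(1-\gamma n/m)^k\,mR,\qquad\text{so}\qquad mR\ge e^{\gamma kn/m}.\tag{5}$$

**Part (i).** Any $n$ elements of $X$ are linearly independent, so any set of at most $n$ indices can be switched off when $\alpha\equiv0$. Take $k=n$ in (5).

**Part (ii).** Put $K=\min\{n/B,r^2/t^2\}$ and $k=\lfloor\gamma K/20\rfloor$. If $k=0$, the claimed bound is at most $e^{\gamma/2}<2$. Otherwise $k\ge\gamma K/40$, and by (5) it suffices to carry out $k$ steps.

We construct $y_j\in E_j=\operatorname{span}(x_{i_1},\dots,x_{i_j})$, starting with $y_0=0$, such that
$$\langle y_j,x_{i_s}\rangle=-2t\quad(s\le j),\qquad\|y_j\|^2\le18jt^2.$$
For $j\le k$ we have $18jt^2<r^2$, so $y_j$ switches off the chosen indices.

Let $j<k$, and let $\Pi$ be the orthogonal projection onto $E_j$. The upper frame bound gives
$$\sum_{i\in I}\|\Pi x_i\|^2\le Bj,\qquad\sum_{i\in I}\langle y_j,x_i\rangle^2\le18Bjt^2.$$
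Hence at most $20Bj<\gamma n$ indices satisfy $\|\Pi x_i\|^2>1/2$ or $|\langle y_j,x_i\rangle|>t$. Choose a heavy index $i=i_{j+1}$ satisfying neither. With $v=x_i-\Pi x_i$, put
$$y_{j+1}=y_j-\big(2t+\langle y_j,x_i\rangle\big)\frac v{\|v\|^2}.$$
Since $v\perp E_j$, the earlier inner products are unchanged, and $\langle y_{j+1},x_i\rangle=-2t$. The squared norm grows by at most $9t^2/\|v\|^2\le18t^2$. ∎

### A.2. Theorem 3.2

We use Theorem 3.3. Rescaling a vector, and inversely rescaling the corresponding coordinate of all dependencies, changes none of the dimensions. So we may assume that the coordinates of the $x_i$ are algebraically independent.

Let $d$ be the minimum of
$$\frac{\sum_i\dim_{\mathbb Q}\pi_i(\mathcal M)}{\dim_{\mathbb Q}\mathcal M}$$
over the nonzero subspaces $\mathcal M\subseteq\mathcal N$. Then $d\ge1$, and it suffices to prove $d>n/600-\log\rho$. Passing to a minimizer can only decrease $\rho$, so we assume that $\mathcal N$ itself attains $d$.

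**Rational subspaces.** Call a real or complex subspace *rational* if it has a basis in $\mathbb Q^\rho$. Take a $\mathbb Q$-basis $\xi^1,\dots,\xi^\rho$ of $\mathcal N$, and put
$$a_i=(\xi_i^1,\dots,\xi_i^\rho)\in\mathbb R^\rho,\qquad A_i=\{q\in\mathbb Q^\rho:\langle q,a_i\rangle=0\}^\perp\subseteq\mathbb R^\rho.$$
Then $A_i$ is rational, contains $a_i$, and has dimension $\dim_{\mathbb Q}\pi_i(\mathcal N)$. In particular, $\sum_i\dim A_i=d\rho$.

For a rational $V\subseteq\mathbb R^\rho$, consider
$$\mathcal M=\Big\{\sum_sq_s\xi^s:q\in V^\perp\cap\mathbb Q^\rho\Big\}.$$
It has dimension $\rho-\dim V$, and
$$\dim_{\mathbb Q}\pi_i(\mathcal M)=\dim V^\perp-\dim(V^\perp\cap A_i^\perp)=\dim A_i-\dim(A_i\cap V).$$
The minimality of $d$ gives
$$d\rho-\sum_i\dim(A_i\cap V)\ge d(\rho-\dim V).$$
This is (2) for rational $V$.

**All subspaces.** We apply a standard descent argument. Complexify the $A_i$, and for $V\subseteq\mathbb C^\rho$ set
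$$\varphi(V)=\sum_i\dim(A_i\cap V)-d\dim V.$$
Since $\varphi(V+V')+\varphi(V\cap V')\ge\varphi(V)+\varphi(V')$, a sum of maximizers is a maximizer. So there is a unique largest maximizer $V_*$.

Field automorphisms of $\mathbb C$, acting coordinatewise, preserve dimensions and fix every $A_i$. They therefore fix $V_*$, and with it the entries of its reduced row echelon basis. The common fixed field of these automorphisms is $\mathbb Q$. Thus $V_*$ is rational and $\max\varphi\le0$. This proves (2) for all real $V$.

**Genericity.** The $a_i$ are not all zero, and $\sum_ia_i\otimes x_i=0$. So $T_Y$ is not injective at $Y=(x_i)$.

In rational bases, the entries of $T_Y$ are linear forms in $Y$ with rational coefficients. All minors of order $\sum_i\dim A_i$, if there are any, vanish at an algebraically independent point. They therefore vanish identically, and $T_Y$ is not injective for any $Y$. Theorem 3.3 now gives $n<600(d+\log\rho)$. ∎

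### A.3. Theorem 3.3

Discard the zero subspaces, and put $\delta=\lfloor d\rfloor+1$.

**Lemma A.1.** *Under (2), there is a positive definite $Q$ such that the orthogonal projections $P_i$ onto $Q^{1/2}A_i$ satisfy $\sum_iP_i\preceq\delta\,\mathrm{Id}$.*

*Proof.* Let the columns of $U_i$ be a basis of $A_i$. On positive definite matrices, consider
$$f(Q)=\sum_i\log\det(U_i^\top QU_i)-\delta\log\det Q+\operatorname{tr}Q.$$
We first show that $f$ attains its infimum. Take a minimizing sequence, and write $\lambda_1\le\dots\le\lambda_\rho$ for the eigenvalues of a member. After passing to a subsequence, corresponding orthonormal eigenvectors converge to a basis $v_1,\dots,v_\rho$. Put
$$V_s=\operatorname{span}(v_1,\dots,v_s),\qquad\Gamma_i=\{s:A_i\cap V_s\ne A_i\cap V_{s-1}\}.$$

The space $A_i$ has a basis with one vector in $V_s\setminus V_{s-1}$ for each $s\in\Gamma_i$. Its coordinates along $(v_s)_{s\in\Gamma_i}$ form an invertible triangular matrix. By the Cauchy–Binet formula, there is $\eta>0$ such that, far enough along the sequence,
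$$\det(U_i^\top QU_i)\ge\eta\prod_{s\in\Gamma_i}\lambda_s\qquad\text{for all }i.$$

The numbers $\ell_s=\log(\lambda_\rho/\lambda_s)$ are nonincreasing, with $\ell_\rho=0$. Summation by parts and (2) give
$$\sum_i\sum_{s\in\Gamma_i}\ell_s=\sum_{s<\rho}(\ell_s-\ell_{s+1})\sum_i\dim(A_i\cap V_s)\le d\sum_s\ell_s.$$
Therefore
$$f(Q)\ge\text{const}+(\delta-d)\sum_s\ell_s+\lambda_\rho-\Big(\delta\rho-\sum_i\dim A_i\Big)\log\lambda_\rho.$$
Both $\delta-d$ and $\delta\rho-\sum_i\dim A_i$ are positive. So all eigenvalues stay in a compact subset of $(0,\infty)$, and a minimizer $Q$ exists.

At this minimizer the gradient vanishes:
$$\sum_iU_i(U_i^\top QU_i)^{-1}U_i^\top-\delta Q^{-1}+\mathrm{Id}=0.$$
Multiplying by $Q^{1/2}$ on both sides gives $\sum_iP_i=\delta\,\mathrm{Id}-Q$. ∎

For a partition $\mathcal P$ of $\{1,\dots,p\}$, write $\mathbf i\sim\mathcal P$ if the tuple $\mathbf i=(i_1,\dots,i_p)$ is constant on each block. Different blocks may receive the same index.

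**Lemma A.2.** *If orthogonal projections satisfy $\sum_iP_i\preceq\delta\,\mathrm{Id}$, then*
$$\Big\|\sum_{\mathbf i\sim\mathcal P}P_{i_1}\cdots P_{i_p}\Big\|\le\delta^{|\mathcal P|}.$$

*Proof.* For each block, introduce a tensor factor with an orthonormal basis consisting of vectors $e_i$ and one further vector $e_*$. For $s\le p$, let $M_s=\sum_iP_i\otimes E_{s,i}$. Here $E_{s,i}$ acts only on the factor of the block containing $s$, as follows.

| Position of $s$ in its block | $E_{s,i}$ | Bound on the norm of $M_s$ |
|---|---|---|
| only element | $e_*e_*^\top$ | $\delta$ |
| first of several | $e_*e_i^\top$ | $\sqrt\delta$ |
| neither first nor last | $e_ie_i^\top$ | $1$ |
| last of several | $e_ie_*^\top$ | $\sqrt\delta$ |

The bounds $\sqrt\delta$ follow by computing $M_sM_s^\top$ or $M_s^\top M_s$. The product $M_1\cdots M_p$ is the sum in question, tensored with one copy of $e_*e_*^\top$ for each block. Each block contributes $\delta$ to the product of the norm bounds. ∎

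*Proof of Theorem 3.3.* The conclusion is invariant under invertible linear maps of $\mathbb R^\rho$. By Lemma A.1, we may assume that the orthogonal projections $P_i=U_iU_i^\top$ onto $A_i$ have sum at most $\delta\,\mathrm{Id}$. Here the columns of $U_i$ are now orthonormal.

Let the $y_i$ be independent standard Gaussian vectors in $\mathbb R^n$. The symmetric matrix $H=T_Y^\top T_Y-n\,\mathrm{Id}$ has blocks $h_{ij}U_i^\top U_j$, where
$$h_{ij}=\sum_{l=1}^n\big(y_{il}y_{jl}-\mathbf 1_{i=j}\big).$$
If $T_Y$ is not injective, then $-n$ is an eigenvalue of $H$. So it suffices to find an even $p$ with
$$\mathbb E\operatorname{tr}H^p<n^p.\tag{6}$$

**Comparison of moments.** With $i_{p+1}=i_1$, we have
$$\mathbb E\operatorname{tr}H^p=\sum_{\mathbf i}\mathbb E\Big[\prod_{s=1}^ph_{i_si_{s+1}}\Big]\operatorname{tr}(P_{i_1}\cdots P_{i_p}).$$
By Wick's formula, the expectation is a sum over pairings of the $2p$ Gaussian factors. Because of the centering, no pair lies within a single factor $h_{i_si_{s+1}}$.

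Each pairing imposes equalities among the coordinate indices $l$ and, separately, among the indices $i_s$. Summing over the coordinate indices gives a power of $n$. Hence
$$\mathbb E\prod_sh_{i_si_{s+1}}=\sum_{\mathcal P}\omega_{\mathcal P}\mathbf 1_{\mathbf i\sim\mathcal P},\tag{7}$$
with weights $\omega_{\mathcal P}\ge0$ that depend only on $n$ and $\mathcal P$. Lemma A.2 now gives
$$\mathbb E\operatorname{tr}H^p\le\rho\sum_{\mathcal P}\omega_{\mathcal P}\delta^{|\mathcal P|}=\rho\,\mathbb E\operatorname{tr}(G^\top G-n\,\mathrm{Id})^p,\tag{8}$$
where $G$ is an $n\times\delta$ standard Gaussian matrix. The equality follows by applying (7) to the $\delta$ columns of $G$.

**The Gaussian estimate.** Choose an even $p\ge2$ with $\log(\rho\delta)<p\le\log(\rho\delta)+2$. Then
$$\delta+p\le2\delta+1+\log\rho\le5d+\log\rho\le n/108.$$
Let $\Delta$ be the largest distance of a singular value of $G$ from $\sqrt n$. By [5, Theorem II.13],
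$$\mathbb P(\Delta>\sqrt\delta+u)\le2e^{-u^2/2}\qquad(u>0).\tag{9}$$
Integration gives $\mathbb E(\Delta-\sqrt\delta)_+^{2p}\le2\cdot2^pp!\le(2p)^p$. Thus
$$\|\Delta\|_{L^{2p}}\le\sqrt\delta+\sqrt{2p}\le\sqrt{3(\delta+p)}\le\sqrt n/6.$$
The operator norm of $G^\top G-n\,\mathrm{Id}$ is at most $2\sqrt n\,\Delta+\Delta^2$. Its $L^p$ norm is therefore at most $13n/36<n/e$. By (8),
$$\mathbb E\operatorname{tr}H^p\le\rho\delta\,e^{-p}n^p<n^p,$$
which is (6). ∎

### A.4. Theorem 4.1

Throughout, $z=C_\alpha x$ with $x\in\mathbb B_r$. Put
$$\mu(x)=\max_j\min_{i\in J_j}\big(\langle x,x_i\rangle+t\big).$$
We first find an affine function $\tau$ and a constant $M>0$ with
$$\|x\|/M\le\tau(z)\le\mu(x).\tag{10}$$
If $t>0$, then $\mu$ is continuous and positive on $\mathbb B_r$. Take $\tau=\min\mu$ and $M=r/\tau$.

If $t=0$, homogeneity and compactness give $\varepsilon>0$ with
$$\varepsilon\|x\|\le\mu(x)\le\sum_iz_i\le m\|x\|.$$
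Take $\tau(z)=(\varepsilon/m)\sum_iz_i$ and $M=m/\varepsilon^2$.

Now define gates $g_j$ and thresholds $\theta_j$ by
$$g_j=2M\operatorname{ReLU}\Big(\tau-\sum_{i\in J_j}\operatorname{ReLU}(\tau-z_i)\Big),\qquad\theta_j=-M\tau+\sum_{k=1}^jg_k.$$
If $g_j\ne0$, then $z_i>0$ for all $i\in J_j$, so the left-inverse (3) satisfies $u_j(z)=x$. By (10), at least one gate equals $2M\tau$. Consequently $\theta_0\le x^{(l)}\le\theta_N$ for every coordinate $x^{(l)}$ of $x$.

Define the $l$-th output by
$$\Phi^{(l)}(z)=\theta_0+\sum_{j=1}^N\Big[\operatorname{ReLU}\big(u_j^{(l)}(z)-\theta_{j-1}\big)-\operatorname{ReLU}\big(u_j^{(l)}(z)-\theta_j\big)\Big].$$
If $g_j=0$, the $j$-th bracket vanishes whatever the value of $u_j(z)$. We may therefore replace $u_j(z)$ by $x$ in every bracket. The sum telescopes, and
$$\Phi^{(l)}(z)=\theta_0+\operatorname{ReLU}(x^{(l)}-\theta_0)-\operatorname{ReLU}(x^{(l)}-\theta_N)=x^{(l)}.$$

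The quantities $z_i$ and $\tau$ are nonnegative, so they pass unchanged through ReLU. The first hidden layer holds the $z_i$ and the $\operatorname{ReLU}(\tau-z_i)$. The second holds the $z_i$ and the gates. The third holds $\tau$ and the $2nN$ terms in the brackets.

The widths $2m$, $m+N$ and $2nN+1$ are all at most $3mN$. Any further hidden layers copy the third. ∎

### A.5. Theorem 4.2

Write $E=\min\{n,r^2/t^2\}$ and $w=w_L(X,\alpha,r)$.

**Lower bound.** Theorem 3.1, together with (1) and $m\le Bn$, gives $mw^L\ge\exp(cE/B^2)$. Since $w\ge n\ge2$, we have $m\le w^{1+\log_2B}$. Therefore
$$\log w\ge\max\Big\{\log n,\ \frac{cE}{B^2(L+1+\log_2B)}\Big\}.$$

**Upper bound.** We first show that every $x\ne0$ has at least $n$ strictly positive coefficients. The $x_i$ orthogonal to $x$ number at most $n-1$, so they are linearly independent. A small perturbation of $x$ makes all their coefficients negative and preserves the other signs. The $0$-rectifying property, applied to a multiple of the perturbed point, proves the assertion. Applying it to $x$ and $-x$ also gives $m\ge2n$.

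Put $k=\lfloor Br^2/t^2\rfloor$, with $k=\infty$ if $t=0$. For $x\in\mathbb B_r$, at most $k$ indices satisfy $\langle x,x_i\rangle\le-t$. There are three cases.

- If $k=0$, the single set $I$ is an atlas.
- If $1\le k\le n$, then $b=\lfloor m/(2k)\rfloor\ge m/(4k)$. Partition $I$ into at most $4k$ groups of size at most $b$. Removing at most $k$ groups leaves at least $m/2\ge n$ vectors, which form a frame. The sets obtained in this way form an atlas with at most $16^k\le16^{BE}$ members.
- If $k>n$, the $n$-element subsets of $I$ form an atlas. Here $E\ge n/B$, so it has at most $2^m\le2^{B^2E}$ members.

In every case, Theorem 4.1 gives $w\le3Bn\cdot16^{B^2E}$. ∎

### A.6. Theorem 4.3

Write $w=w_L(X,0,r)$.

**Part (i).** We have $w\ge n$, and hence $m\le w^2$. Theorem 3.1(i) and (1) give $w^{L+2}\ge\exp(cn^2/m)$. Together with $w\ge n$, this proves the claim.

**Part (ii).** Gale's lemma [8] states that, for every $k\ge1$, there are $2k+n-1$ points on $\mathbb S$ such that each open hemisphere contains at least $k$ of them. Take $k=n$ and add one point, obtaining $v_1,\dots,v_{3n}$. By compactness, there is $\varepsilon>0$ such that every $x\in\mathbb S$ satisfies $\langle x,v_a\rangle\ge\varepsilon$ for at least $n$ indices $a$.

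Partition $I$ into clusters $I_1,\dots,I_{3n}$, each of size at least $\ell=\lfloor m/(3n)\rfloor\ge m/(6n)$. Consider all $X\in\mathbb S^m$ with the following two properties:

- $\|x_i-v_a\|<\varepsilon$ whenever $i\in I_a$.
- Any $n$ elements of $X$ are linearly independent.

These $X$ form a nonempty open set. For each of them and each $x\ne0$, at least $n$ entire clusters have strictly positive coefficients. Moreover, any union of
$$\kappa=\lceil n/\ell\rceil\le\min\{n,\ 6n^2/m+1\}$$
clusters is a frame.

A uniformly random $\kappa$-subset of $\{1,\dots,3n\}$ lies in a prescribed $n$-subset with probability
$$\binom n\kappa\Big/\binom{3n}\kappa\ge(3e)^{-\kappa}.$$
Draw $N=\lceil3n(3e)^\kappa\rceil$ such subsets independently. The probability that some $n$-subset contains none of them is at most $2^{3n}e^{-3n}<1$. So there is a choice for which every $n$-subset contains one of them.

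The corresponding unions of clusters form an atlas. Theorem 4.1 and $m\le n^2$ give
$$\log w\le\log(3mN)\le c_2\Big(\frac{n^2}m+\log n\Big).\qquad∎$$
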